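\documentclass[a4paper,12pt]{article}
\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\nm}{{\sf N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ts}{\theta^\star}
\newcommand{\gs}{\gamma^\star}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}

\title{A prior for the Gibbs posterior learning rate:\\ coherence, calibration, and curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gibbs posterior with a fixed learning rate is a coherent update of beliefs, but its credible intervals usually have the wrong coverage. Tuning the rate to the data restores coverage at the expense of coherence, and it is widely held that a prior on the rate cannot do the job. We show that it can. For any given loss we construct a finite-dimensional hierarchical Gibbs posterior, with a fixed proper prior and a fixed additive loss, that is asymptotically normal with the sandwich covariance under every distribution satisfying the standard root-$n$ conditions. The construction uses no derivatives and covers quantile regression. In the cube-root problem of the minimum clinically important difference, it learns a rate of order $n^{-1/3}$ that gives exact asymptotic coverage. We also prove a lower bound, valid for arbitrary parameter spaces and priors, on the spread of a coherent posterior in terms of the curvature of its limiting log normalizing constant. The construction attains this bound.
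\end{abstract}

\section{Introduction}
\label{S:intro}

Two arguments are commonly made for the Gibbs posterior. The first is {\em coherence}: multiplying a prior by the exponential of a negative cumulative loss gives the same answer whether the data arrive all at once or one at a time \citep{bhw}. The second is {\em calibration}: with a suitable learning rate, credible intervals are confidence intervals, although no model has been specified \citep{sm2019}. The two arguments apply to different objects. Coherence needs a learning rate fixed in advance, while the rate that calibrates depends on the unknown distribution of the data.

Existing methods mostly give up the first property. The rate is estimated and plugged in, by resampling \citep{sm2019,sugasawa}, by matching information or variances \citep{lhw,tanaka}, or, with a predictive aim, by sequential validation \citep{gvo}. Shape is corrected with an estimated sandwich matrix \citep{ribatet,muller}, or by passing to a criterion that is not additive in the observations \citep{frazier}. One can keep both properties with a prior on the entire distribution \citep{chamberlain}, but avoiding such priors is a main motive for Gibbs posteriors.

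The natural Bayesian response would be to put a prior on the learning rate. \citet{bhw} mention hierarchical losses, and \citet{jewson} learn loss hyperparameters with the Hyv\"arinen score, but neither proposal aims at coverage. The prevailing view is negative. \citet[Sec.~2.3.1]{ms} argue that the rate cannot be handled by prior-to-posterior updating, because the data are not directly informative about it. \citet{lee}, whose work is closest in aim to ours, start from the same premise and build a separate posterior for the rate from held-out data. See also \citet{mcalinn}.

This paper shows that coherence and calibration can be had together, with finitely many parameters and no data splitting. There are three main results.
\begin{itemize}
\item For any loss, an explicit hierarchical Gibbs posterior is asymptotically normal with the sandwich covariance at every regular distribution (Theorem~\ref{thm:bvm}). All smooth features are therefore calibrated at all levels at once. This supplies a learning rate structure that adjusts shape as well as spread, as requested by \citet[Sec.~6.2]{ms}. For a scalar parameter, the conditional posterior given the rate is exactly the ordinary Gibbs posterior.
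\item Coherence does impose a constraint. Whatever the parameter space and prior, the limiting posterior cannot be more concentrated than a certain normal distribution (Theorem~\ref{thm:lower}). Together, the two theorems determine exactly how much total weight must be placed on the loss for calibration to be possible (Corollary~\ref{cor:sharp}).
\item Asymptotic normality is not needed. For the minimum clinically important difference, a fixed prior learns a vanishing rate under which a given credible interval has exact asymptotic coverage (Theorem~\ref{thm:mcid}).
\end{itemize}

Some ingredients are borrowed. Auxiliary copies of parameters and down-weighted modules are used to limit feedback in semi-modular inference \citep{carmona}, though there the modules are not combined by a single additive loss. Estimating a sandwich matrix by finite differences is classical \citep{newey}. The curvature of a minimized risk also governs mixability \citep{vanerven}. What we have not seen before is the sharing of one learning rate between two copies of the parameter, the use of a prior to make feedback vanish at the right speed, and the lower bound.

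Section~\ref{S:gibbs} gives the construction, Section~\ref{S:theory} the theory, and Section~\ref{S:examples} three examples. Limitations and open problems are in Section~\ref{S:more}, and proofs are in the Appendix.

\section{Hierarchical Gibbs posterior distributions}
\label{S:gibbs}

\subsection{Problem setup}

Let $T_1,\ldots,T_n$ be iid from $P$, with empirical distribution $\PP_n$ and empirical process $\GG_n=n^{1/2}(\PP_n-P)$. Let $\ell_\theta(t)$, $\theta\in\RR^q$, be a real-valued, jointly measurable loss with finite risk $R(\theta)=P\ell_\theta$ and empirical risk $R_n(\theta)=\PP_n\ell_\theta$. Their minimizers are $\ts$ and $\hat\theta_n$. The prior $\Pi$ has a bounded continuous density $\pi$ with $\pi(\ts)>0$. The Gibbs posterior with learning rate $\eta$ is
\[ \Pi_n^{(\eta)}(d\theta)\propto e^{-\eta nR_n(\theta)}\,\Pi(d\theta). \]
As in hierarchical Bayesian analysis, we allow $\theta$ to be one part of a larger parameter.

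\begin{defn}
A {\em coherent update} consists of a measurable space $\Omega$, a probability $\widetilde\Pi$ on it, and a real-valued loss $L_\omega(t)$, none of which depends on $n$, on the data, or on $P$. Its posterior, defined when the normalizing constant $Z_n$ is finite, is
\[ \widetilde\Pi_n(d\omega)=Z_n^{-1}\exp\Bigl\{-\sum_{i=1}^nL_\omega(T_i)\Bigr\}\,\widetilde\Pi(d\omega). \]
Inference is based on the marginal posterior of a function $\theta=\theta(\omega)$.
\end{defn}

This is the update of \citet{bhw} with its learning rate fixed at one. The next definition collects the usual conditions for root-$n$ asymptotics.

\begin{defn}
\label{def:regular}
The distribution $P$ is {\em regular} if the following hold.
\begin{itemize}
\item[(R1)] For $P$-almost all $t$, the map $\theta\mapsto\ell_\theta(t)$ has a gradient $\psi(t)$ at $\ts$. For $\theta,\theta'$ near $\ts$, $|\ell_\theta-\ell_{\theta'}|\le\Lambda|\theta-\theta'|$, where $P\Lambda^2<\infty$.
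\item[(R2)] $R(\ts+u)-R(\ts)=\frac12u^\top Vu+o(|u|^2)$, and both $V$ and $B=P\psi\psi^\top$ are positive definite.
\item[(R3)] For each $\eps>0$ there is $c>0$ such that $\inf_{|\theta-\ts|>\eps}R_n(\theta)\ge R_n(\ts)+c$ with probability tending to one.
\end{itemize}
A coherent update is {\em calibrated} at a regular $P$ if the posterior law of $n^{1/2}(\theta-\hat\theta_n)$ converges weakly, in probability, to $\nm_q(0,\Sigma)$, where $\Sigma=V^{-1}BV^{-1}$.
\end{defn}

Since $n^{1/2}(\hat\theta_n-\ts)$ has the same limit, calibration implies exact asymptotic coverage of the equal-tailed intervals for every smooth feature with nonzero gradient at $\ts$. The limiting covariance of $\Pi_n^{(\eta)}$ is instead $(\eta V)^{-1}$, so for $q=1$ the calibrating rate is $V/B$.\footnote{\citet[Sec.~3.4]{ms} center the limit at $\eta\hat\theta_n+(1-\eta)\ts$ and so obtain the cube root of this rate. The center is $\hat\theta_n$ for every $\eta$, as squared-error loss with a flat prior shows; see \citet{ch} or Lemma~\ref{lem:bvm} below.}

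\subsection{Definition}
\label{SS:def}

The parameter is $\omega=(\theta,\zeta,\vt,\gamma,h,\kappa)$, and its components are independent under the prior:
\begin{itemize}
\item the quantity of interest $\theta$ and a second copy $\vt$ both have distribution $\Pi$;
\item $\gamma\sim\nm_d(0,I)$ represents the characteristics of $P$ on which calibration depends;
\item $\zeta\sim\nm_q(0,I)$ is used to adjust the shape;
\item the bandwidth $h$ has density proportional to $\exp(-2h^{-6})$ on $(0,1)$;
\item the total rate $\kappa$, or {\em budget}, is either {\em fixed} at a constant $\bar\kappa\in(0,\infty)$, or {\em unbounded}, with density proportional to $e^{-\kappa^2/2}$ on $[1,\infty)$.
\end{itemize}
In the unbounded case we put $\bar\kappa=\infty$ and replace $\ell_\theta$ by $\ell_\theta-\ell_0-1$. This leaves $\Pi_n^{(\eta)}$ unchanged and ensures $\inf R_n\le-1$.

The analyst chooses measurable rules $\eta_0(\gamma,h)>0$ and $D(\gamma)\in\RR^{q\times q}$, and a uniformly bounded vector of statistics $y_{\vt,h}(t)\in\RR^d$. The loss is
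\begin{equation}
\label{eq:loss}
L_\omega(t)=\eta\,\ell_{\theta+D\zeta}(t)+(\kappa-\eta)\,\ell_\vt(t)+\tfrac12|\zeta|^2+h^{12}\bigl\{1+|h^2\gamma-y_{\vt,h}(t)|^2\bigr\},
\end{equation}
where $\eta=(1-h)\min\{\eta_0(\gamma,h),\kappa\}$ and $D=D(\gamma)$. This is a coherent update, and it induces a prior on $(\eta,D)$. Given $(\gamma,h,\kappa)$, the posterior of $\theta$ is
\begin{equation}
\label{eq:cond}
\Pi_n^{(\eta,D)}(d\theta)\propto\Pi(d\theta)\int e^{-\eta nR_n(\theta+D\zeta)}\,\nm_q\{d\zeta\mid0,(n+1)^{-1}I\}.
\end{equation}
If $D=0$, then $\zeta$ can be dropped and \eqref{eq:cond} is $\Pi_n^{(\eta)}$.

Our default statistics are finite differences. Let $\Delta^u_{\vt,h}$ be $\ell_{\vt+hu}-\ell_\vt$ truncated to $[-1,1]$. With $u$ ranging over the coordinate vectors $e_i$ and the sums $e_i+e_j$, $i<j$, set
\begin{equation}
\label{eq:y}
y_{\vt,h}=\bigl(\Delta^u_{\vt,h}+\Delta^{-u}_{\vt,h},\ (\Delta^u_{\vt,h})^2\bigr)_u,\qquad d=q(q+1).
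\end{equation}
We identify a pair $(V,B)$ of symmetric matrices with the vector $(u^\top Vu,u^\top Bu)_u\in\RR^d$.

\subsection{FAQs}

\subsubsection{Why a second copy of the parameter?}

Suppose $\eta$ is given a prior and the loss is simply $\eta\ell_\theta$. Integrating out $\theta$ leaves $\exp(-n\eta\inf R_n)$, up to a polynomial factor. This drives $\eta$ to an end of its range, and which end depends on an arbitrary additive constant in the loss. In \eqref{eq:loss} the two rates sum to $\kappa$, so the leading factor is $\exp(-n\kappa\inf R_n)$, which is free of $\eta$. A much weaker term can then decide where $\eta$ goes.

\subsubsection{Why the unusual prior for the bandwidth?}

The last term of \eqref{eq:loss} must be strong enough to identify $\gamma$, but too weak to pull $\vt$ away from $\ts$. Its weight should therefore tend to zero, although the loss may not depend on $n$. The prior arranges this. The data favor small $h$ through $\exp(-nh^{12})$, the prior resists through $\exp(-2h^{-6})$, and the two balance at $h=n^{-1/18}$. The exponents were chosen to keep the proof short.

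\subsubsection{What about the misspecified Bernstein--von Mises theorem?}

That theorem \citep{kvdv} gives the inverse Hessian as the posterior covariance when the risk has an interior, nondegenerate minimizer at which the prior density is positive. Our posterior instead approaches the boundary $h=0$. There the risk does not identify $\gamma$, and the prior density vanishes to infinite order.

\section{Asymptotic theory}
\label{S:theory}

\subsection{Consistency}

We first show that the hyperparameters are learned. The conditions are stated so as to cover root-$n$ and cube-root problems together. Write
\[ h_n=n^{-1/18},\qquad\rho_n=h_n^5,\qquad\hat R_n=\inf_\theta R_n(\theta),\qquad E_n=R_n-\hat R_n. \]
\begin{itemize}
\item[(C1)] $\hat R_n=O_P(1)$. For some $c,C>0$, with probability tending to one, the set $\{E_n\le n^{-3}\}$ has Lebesgue measure at least $n^{-C}$, and $E_n(\theta)\ge c\rho_n^2$ whenever $|\theta-\ts|>\rho_n$.
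\item[(C2)] For some $\gs\in\RR^d$, uniformly over $h\in[h_n/2,2h_n]$ and $|\vt-\ts|\le\rho_n$,
\[ h^{-2}\PP_ny_{\ts,h}=\gs+o_P(1),\quad\PP_n|y_{\ts,h}|^2=o_P(1),\quad\PP_n|y_{\vt,h}-y_{\ts,h}|=o_P(h_n^4). \]
\end{itemize}
We say that a quantity converges {\em under the posterior} if the posterior probability of each neighborhood of the limit tends to one in $P$-probability.

\begin{thm}
\label{thm:cons}
Suppose (C1) and (C2) hold and $D$ is bounded near $\gs$. Then $\gamma\to\gs$, $h/h_n\to1$, and $\kappa\to\bar\kappa$ under the posterior defined by \eqref{eq:loss}. If the budget is fixed, then also $-n^{-1}\log Z_n=\bar\kappa\hat R_n+o_P(1)$.
\end{thm}

\begin{proof}
See Appendix~\ref{A:cons}.
\end{proof}

\subsection{Distributional approximations}

The calibrating rules are as follows. For a positive definite pair $\gamma=(V,B)$, let $\mu_1\le\cdots\le\mu_q$ be the eigenvalues of $V^{-1/2}BV^{-1/2}$. Let $A$ have the same eigenvectors, with eigenvalues $\max(\mu_i,1/\bar\kappa)$. Define
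\begin{equation}
\label{eq:rules}
\Sigma_{\bar\kappa}=V^{-1/2}AV^{-1/2},\qquad\eta_0=1/\mu_1,\qquad D=\bigl\{\Sigma_{\bar\kappa}-\max(\mu_1,1/\bar\kappa)V^{-1}\bigr\}^{1/2}.
\end{equation}
For other $\gamma$, put $\eta_0=1$ and $D=0$. Note that $D$ is identically zero when $q=1$.

\begin{thm}
\label{thm:bvm}
Let $P$ be regular and use the statistics \eqref{eq:y}. Suppose $\eta_0$ and $D$ depend only on $\gamma$ and are continuous at $\gs=(V,B)$. Put
\[ \eta^\star=\min\{\eta_0(\gs),\bar\kappa\},\qquad C^\star=(\eta^\star V)^{-1}+D(\gs)D(\gs)^\top. \]
Then $\eta\to\eta^\star$ under the posterior, and
\[ \sup_S\bigl|\widetilde\Pi_n\{n^{1/2}(\theta-\hat\theta_n)\in S\}-\nm_q(S\mid0,C^\star)\bigr|=o_P(1). \]
With the rules \eqref{eq:rules}, $C^\star=\Sigma_{\bar\kappa}$, and consequently:
\begin{itemize}
\item[(a)] with the unbounded budget, the update is calibrated at every regular $P$;
\item[(b)] with a fixed budget, $C^\star\succeq\Sigma$ at every regular $P$, and the update is calibrated whenever $V\preceq\bar\kappa B$.
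\end{itemize}
\end{thm}

\begin{proof}
See Appendix~\ref{A:bvm}.
\end{proof}

If only one feature $a^\top\theta$ matters, one can take $D=0$ and $\eta_0=a^\top V^{-1}a/a^\top\Sigma a$. The posterior is then a mixture of ordinary Gibbs posteriors and, with the unbounded budget, it calibrates that feature.

For smooth losses the bandwidth is unnecessary, and the rate is learned almost as quickly as it could be estimated.

\begin{prop}
\label{prop:fast}
Let $P$ be regular and $\ell_\vt$ twice differentiable in $\vt$. Put $x_\vt=(\ddot\ell_\vt,\dot\ell_\vt\dot\ell_\vt^\top)$. Suppose $Px_{\ts}=\gs=(V,B)$ and that, near $\ts$, both $|x_\vt|$ and its Lipschitz constant in $\vt$ are bounded by a function in $L_2(P)$. Use the unbounded budget, drop $h$, and take
\[ L_\omega=\eta\,\ell_{\theta+D\zeta}+(\kappa-\eta)\,\ell_\vt+\tfrac12|\zeta|^2+|\gamma-x_\vt|^2,\qquad\eta=\min\{\eta_0(\gamma),\kappa/2\}, \]
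with $\eta_0$ and $D$ as in Theorem~\ref{thm:bvm}. Then the conclusions of that theorem hold, and for some constant $K$,
\[ \widetilde\Pi_n\{|\gamma-\gs|>K(n^{-1}\log n)^{1/2}\}=o_P(1). \]
\end{prop}

\begin{proof}
See Appendix~\ref{A:fast}.
\end{proof}

\subsection{A lower bound for all coherent updates}

Could a better hierarchy remove the condition $V\preceq\bar\kappa B$? To answer this, consider an arbitrary coherent update. Say that it has {\em fit} $H(P)\in\RR$ if
\[ -n^{-1}\log Z_n\to H(P)\quad\text{in $P$-probability}. \]
The next theorem places no restriction on the dimension of $\Omega$, the prior, or the smoothness of $L$.

Let $t_0,\ldots,t_m$ be atoms of $P$, and let $Q=\sum_ik_i\delta_{t_i}$, where the $k_i$ are integers with sum zero. Put $P_s=P+sQ$ for $|s|\le s_0$, with $s_0>0$ so small that all these atoms keep positive mass.

\begin{thm}
\label{thm:lower}
Let a coherent update have a fit at each $P_s$, and define
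\[ \I=\liminf_{\delta\downarrow0}\delta^{-2}\{2H(P)-H(P_\delta)-H(P_{-\delta})\}. \]
Let $g(\omega)$ be a real feature. Suppose that, under each $P_s$, the posterior law of $n^{1/2}(g-\PP_n\chi_s)$ converges weakly in probability to a nonrandom distribution $M_s$, for some real function $\chi_s$. Suppose also that $M_s\to M_0$ weakly and $Q\chi_s\to b=Q\chi_0\ne0$ as $s\to0$. Then every interval of length $l>0$ has $M_0$-probability at most
\[ 2\Phi\bigl(l\,\I^{1/2}/(2|b|)\bigr)-1, \]
where $\Phi$ is the standard normal distribution function. In particular, if $M_0$ is normal, then its variance is at least $b^2/\I$.
\end{thm}

\begin{proof}
See Appendix~\ref{A:lower}.
\end{proof}

The idea resembles that of the Cram\'er--Rao inequality, with the data in the role of the parameter. As the counts at the atoms vary, the posteriors form an exponential family with cumulant function $\log Z_n$. A narrow posterior that follows the data must change quickly with those counts, which forces $\log Z_n$ to be strongly curved.

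Say that an update {\em has budget} $\kappa$ at $P$ if $H(P)=\kappa\inf_\theta P\ell_\theta$. At regular $P$ this holds for $\Pi_n^{(\kappa)}$ and, by Theorem~\ref{thm:cons}, for \eqref{eq:loss} with $\kappa$ fixed. Let $\U$ be a family of distributions that agree off $\{t_0,\ldots,t_m\}$ and whose positive masses at these points range over a relatively open subset of a simplex. Suppose that every member is regular, that $\ts$, $V$, $B$ and the $\psi(t_i)$ vary continuously over $\U$, and that the $\psi(t_i)$ affinely span $\RR^q$ at each member.

\begin{cor}
\label{cor:sharp}
Suppose a coherent update has budget $\kappa$ throughout $\U$, and its posterior for $n^{1/2}(\theta-\hat\theta_n)$ has limit $\nm_q\{0,C(P)\}$, with $C$ continuous on $\U$. Then $C\succeq(\kappa V)^{-1}$ on $\U$. A coherent update with budget $\kappa$ that is calibrated throughout $\U$ exists if and only if $V\preceq\kappa B$ throughout $\U$.
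\end{cor}

\begin{proof}
See Appendix~\ref{A:lower}.
\end{proof}

So a hierarchy that leaves the fit unchanged cannot shrink the limiting covariance. By Theorem~\ref{thm:bvm} with $\eta_0=\bar\kappa$, it can enlarge that covariance by any continuous positive semidefinite function of $(V,B)$. To shrink it, one must change the fit, as the unbounded budget does.

\section{Examples}
\label{S:examples}

\subsection{Quantile regression}

Let $T=(X,Y)$, and let $\ell_\theta$ be the check loss at level $\tau$ for the residual $Y-\theta^\top X$, less its value at $\theta=0$. Suppose $P|X|^2<\infty$, that $Y$ has conditional densities $p_x(y)$ which are uniformly bounded and continuous in $y$, and that $V=P\{XX^\top p_X(X^\top\ts)\}$ is positive definite. Then (R1) holds with $\Lambda=|X|$, (R2) follows by dominated convergence, and (R3) follows from convexity. Theorem~\ref{thm:bvm}(a) thus gives one coherent update that is calibrated at all such $P$. Heteroskedasticity is unrestricted, and the conditional quantile need not be linear.

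For a single quantile the update has six real parameters, $(\theta,\vt,\gamma_1,\gamma_2,h,\kappa)$. If $P$ has a positive continuous density $p$ near $\ts$, then the posterior for $\eta$ concentrates at $p(\ts)/\{\tau(1-\tau)\}$. By Corollary~\ref{cor:sharp}, applied with an atom on each side of $\ts$, no smaller budget would suffice.

\subsection{Misspecified Bayes}

Take $\ell_\theta=-\log p_\theta$ for a family of positive densities, and fix $\kappa=1$. Then
\[ e^{-L_\omega}\le p_{\theta+D\zeta}^{\eta}\,p_\vt^{1-\eta}, \]
so $e^{-L_\omega}$ integrates to at most one, by H\"older's inequality. Assign the remaining probability to one extra outcome that never occurs under $P$. The result is a finite-dimensional iid model that contains the original one at its boundary, $\{\vt=\theta,\ \zeta=0,\ h=0\}$, and $\widetilde\Pi_n$ is its ordinary Bayes posterior.

By Theorem~\ref{thm:bvm}(b), the credible intervals for the coordinate $\theta$ have at least nominal asymptotic coverage of the Kullback--Leibler minimizer, at every regular $P$. Coverage is exact whenever $V\preceq B$. This includes the well-specified case $V=B$, where no first-order efficiency is lost.

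\subsection{Minimum clinically important difference}

Let $T=(X,Y)$ with $X\in\RR$ and $Y\in\{-1,+1\}$, and let
\[ \ell_\theta(t)=1\{y=+1,\ x\le\theta\}+1\{y=-1,\ x>\theta\}, \]
as in \citet{sm2017}. Assume that $X$ has a bounded density $p$, continuous and positive at $\ts$. Assume also that $r(x)=P(Y\mid X=x)$, the conditional mean of $Y$, satisfies $r(\ts)=0$, $r'(\ts)>0$, and $(x-\ts)r(x)\ge0$ for all $x$.

This problem has cube-root asymptotics \citep{kp}. The simulations in \citet[Fig.~2]{ms} show a calibrating rate that decreases with $n$, which might seem beyond the reach of any fixed prior. The relevant order is $n^{-1/3}$, a regime studied for posterior means by \citet{jun}.

Let $W$ be a two-sided standard Brownian motion, and define
\[ U(\beta)=\frac{\int_{-\infty}^0e^{-\beta\{W(u)+u^2\}}\,du}{\int_{-\infty}^\infty e^{-\beta\{W(u)+u^2\}}\,du},\qquad\beta>0. \]
In \eqref{eq:loss}, take $\kappa=1$, $D=0$, and $y_{\vt,h}=\bigl(\Delta^1_{\vt,h}+\Delta^{-1}_{\vt,h},\ h(\Delta^1_{\vt,h})^2\bigr)$.

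\begin{thm}
\label{thm:mcid}
For each $\alpha\in(0,1)$ there is a constant $\beta_\alpha$ such that $U(\beta_\alpha)\in[\alpha/2,1-\alpha/2]$ with probability $1-\alpha$. Let
\[ \eta_0(\gamma,h)=\beta_\alpha h^6\{\gamma_1/(2\gamma_2^2)\}^{1/3}\quad\text{if $\gamma_1,\gamma_2>0$}, \]
and $\eta_0=1$ otherwise. Then, for every $P$ as above,
\[ n^{1/3}\eta\to\beta_\alpha\bigl[r'(\ts)/\{2p(\ts)\}\bigr]^{1/3}\quad\text{under the posterior}, \]
and the coverage probability of the equal-tailed $100(1-\alpha)\%$ credible interval for $\theta$ tends to $1-\alpha$.
\end{thm}

\begin{proof}
See Appendix~\ref{A:mcid}.
\end{proof}

\section{Further details}
\label{S:more}

\subsection{Things we did not discuss}

All the results are asymptotic, for fixed $q$ and fixed $P$. We have not studied computation or finite-sample accuracy. With the exponents in \eqref{eq:loss}, $\gamma$ is learned very slowly, and only Proposition~\ref{prop:fast} gives a nearly parametric rate. To first order, a calibrated update necessarily agrees with a plug-in sandwich correction. What it adds is exact coherence at every sample size: the current joint posterior is all that is needed to absorb the next observation.

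\subsection{Open problems}

\begin{itemize}
\item Theorem~\ref{thm:lower} perturbs $P$ at atoms. This is enough to constrain any method meant for all regular distributions, but it leaves open the same question for methods meant only for atomless ones.
\item How quickly can a coherent update with a fixed budget learn $\eta$, particularly when the loss is not smooth?
\item Our hierarchy has of order $q^2$ parameters. How quickly may $q$ grow with $n$?
\end{itemize}

\section{Conclusion}
\label{S:discuss}

The learning rate of a Gibbs posterior can be given a prior and learned from the same data, within the same update, as the quantity of interest. Sharing a total rate between two copies of the parameter removes the factor that defeats the naive hierarchical approach, and a weak auxiliary loss then selects the calibrating value. This works for regular risk minimizers, with smooth or non-smooth losses, and in a cube-root problem. Among Gaussian limits with a given budget, the one restriction is the curvature bound, and the construction attains it.

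\appendix

\section{Proofs}

Statements about random quantities below hold with probability tending to one. Outer probability is used where measurability is in doubt, and $c,C$ denote positive constants that may change from line to line.

\subsection{Proof of Theorem~\ref{thm:cons}}
\label{A:cons}

Let $\bar y(\vt,h)=h^{-2}\PP_ny_{\vt,h}$ and $v(\vt,h)=\PP_n|y_{\vt,h}|^2-|\PP_ny_{\vt,h}|^2\ge0$. Define
\[ z_n(\eta,D)=\iint e^{-\eta nE_n(\theta+D\zeta)}\,\Pi(d\theta)\,\nm_q\{d\zeta\mid0,(n+1)^{-1}I\}\le1, \]
\[ w_\kappa=z_n(\eta,D)\exp\bigl[-n(\kappa-\eta)E_n(\vt)-2h^{-6}-nh^{12}\{1+v(\vt,h)\}-nh^{16}|\gamma-\bar y(\vt,h)|^2\bigr]. \]
Given $\kappa$, the posterior of $(\vt,\gamma,h)$ has density $w_\kappa/\mathcal W(\kappa)$ with respect to the probability measure $\Pi(d\vt)\,\nm_d(d\gamma\mid0,I)\,dh$, where $\mathcal W(\kappa)\le1$ is the integral of $w_\kappa$. If $G$ is the prior of $\kappa$, then its posterior is proportional to
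\begin{equation}
\label{eq:kappa}
e^{-n\kappa\hat R_n}\,\mathcal W(\kappa)\,G(d\kappa),
\end{equation}
and $Z_n$ is a constant times $(n+1)^{-q/2}$ times the total mass of \eqref{eq:kappa}. The estimates in Steps~1 and~2 are uniform over $\kappa\le n^2$ in the support of $G$. We use $n=h_n^{-18}$ throughout.

{\em Step 1: the denominator.} Put $\Psi_n(h)=2h^{-6}+nh^{12}\{1+v(\ts,h)\}$. Since $y$ is bounded, (C2) gives
\begin{equation}
\label{eq:flat}
nh^{12}|v(\vt,h)-v(\ts,h)|=o_P(h_n^{-2}),\quad\bar y(\vt,h)=\gs+o_P(1),\quad v(\ts,h)=o_P(1),
\end{equation}
uniformly over $h\in[h_n/2,2h_n]$ and $|\vt-\ts|\le\rho_n$.

By (C1), the set $A_n=\{E_n\le n^{-3}\}$ lies within $\rho_n$ of $\ts$. Since $\pi$ is bounded below near $\ts$, the set $A_n$ and all its sufficiently small translates have $\Pi$-probability at least $n^{-C}$. Also $n\kappa E_n\le1$ on $A_n$, and $D$ is bounded near $\gs$. Hence $z_n(\eta,D)\ge n^{-C}$ for $\gamma$ in a fixed neighborhood of $\gs$.

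Now restrict the integral to $\vt\in A_n$ and $|\gamma-\bar y(\vt,h)|\le n^{-1}$. As $\log n=o(h_n^{-2})$, we obtain
\begin{equation}
\label{eq:den}
\iint w_\kappa\,\Pi(d\vt)\,\nm_d(d\gamma\mid0,I)\ge\exp\{-\Psi_n(h)-o_P(h_n^{-2})\},
\end{equation}
uniformly over $h\in[h_n/2,2h_n]$. Integrating over $|h/h_n-1|\le n^{-1}$ gives
\begin{equation}
\label{eq:den2}
\mathcal W(\kappa)\ge\exp[-\{3+o_P(1)\}h_n^{-6}].
\end{equation}

{\em Step 2: the numerator.} Fix $\eps\in(0,\frac12)$. We discard three regions in turn.

First, suppose $|h/h_n-1|>\eps$. With $x=h/h_n$, we have $w_\kappa\le\exp\{-h_n^{-6}(2x^{-6}+x^{12})\}$. The function $2x^{-6}+x^{12}$ is strictly convex, with minimum $3$ at $x=1$. So this region is negligible by \eqref{eq:den2}.

Second, suppose $|h/h_n-1|\le\eps$ and $|\vt-\ts|>\rho_n$. Since $\kappa-\eta\ge h\kappa$ and $\kappa$ is bounded away from zero, (C1) gives
\[ n(\kappa-\eta)E_n(\vt)\ge cnh_n\rho_n^2=ch_n^{-7}. \]
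This region is also negligible by \eqref{eq:den2}.

Third, suppose $|h/h_n-1|\le\eps$, $|\vt-\ts|\le\rho_n$, and $|\gamma-\gs|>\eps$. By \eqref{eq:flat},
\[ w_\kappa\le\exp\{-\Psi_n(h)-c\eps^2h_n^{-2}+o_P(h_n^{-2})\}. \]
Comparing with \eqref{eq:den} at the same $h$ shows that this region is negligible too.

{\em Step 3: the budget.} If $\kappa$ is fixed, then Step~2 proves the convergence claims, and \eqref{eq:kappa} and \eqref{eq:den2} give the expansion of $\log Z_n$.

In the unbounded case, $e^{-n\kappa\hat R_n}G(d\kappa)$ is proportional to $\nm(n|\hat R_n|,1)$ restricted to $[1,\infty)$, where $1\le|\hat R_n|=O_P(1)$. This distribution gives probability at most $Ce^{-n^2/8}$ to the complement of $[n/2,n^2]$. We have $\mathcal W\le1$ everywhere and $\mathcal W\ge\exp(-4n^{1/3})$ on $[n/2,n^2]$. So that interval has posterior probability tending to one, and Step~2 applies on it. \qed

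\subsection{Proof of Theorem~\ref{thm:bvm}}
\label{A:bvm}

We use the following standard consequences of (R1)--(R3); see \citet[Theorem~5.23, Example~19.7, Lemma~19.31 and Corollary~19.35]{vdv}. A minimizer $\hat\theta_n$ exists with probability tending to one, and for each $K$ and all small $\delta$,
\begin{gather}
n^{1/2}(\hat\theta_n-\ts)=-V^{-1}\GG_n\psi+o_P(1),\label{eq:lin}\\
\sup_{|u|\le K}\bigl|n\{R_n(\ts+n^{-1/2}u)-R_n(\ts)\}-u^\top\GG_n\psi-\tfrac12u^\top Vu\bigr|=o_P(1),\label{eq:lan}\\
P^n\sup_{|\theta-\ts|\le\delta}|\GG_n(\ell_\theta-\ell_{\ts})|\le C\delta.\label{eq:max}
\end{gather}

\begin{lem}
\label{lem:bvm}
Let $P$ be regular. There is $c>0$ such that, uniformly in $\theta$,
\begin{equation}
\label{eq:quad}
n\{R_n(\theta)-R_n(\ts)\}\ge cn\min(|\theta-\ts|^2,1)-O_P(1).
\end{equation}
Moreover, under $\Pi_n^{(\eta,D)}$ the law of $n^{1/2}(\theta-\hat\theta_n)$ is within $o_P(1)$ in total variation of $\nm_q\{0,(\eta V)^{-1}+DD^\top\}$, uniformly over $(\eta,D)$ in compact subsets of $(0,\infty)\times\RR^{q\times q}$.
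\end{lem}

\begin{proof}
On a fixed small neighborhood of $\ts$, $R(\theta)-R(\ts)\ge2c|\theta-\ts|^2$. Within it, consider the shell $2^j\le n^{1/2}|\theta-\ts|<2^{j+1}$. By \eqref{eq:max} and Markov's inequality, $n^{1/2}|\GG_n(\ell_\theta-\ell_{\ts})|$ exceeds $c4^j$ somewhere on the shell with probability $O(2^{-j})$. Sum over $j\ge j_0$ for large $j_0$, use \eqref{eq:lan} on the remaining inner ball, and use (R3) outside the neighborhood. This proves \eqref{eq:quad}.

In \eqref{eq:cond}, put $x=n^{1/2}(\theta+D\zeta-\hat\theta_n)$ and $z=n^{1/2}\zeta$. Their joint density is proportional to
\[ \pi\{\hat\theta_n+n^{-1/2}(x-Dz)\}\exp\bigl\{-\eta nE_n(\hat\theta_n+n^{-1/2}x)-\tfrac12(1+n^{-1})|z|^2\bigr\}. \]
By \eqref{eq:lin} and \eqref{eq:lan}, this converges to $\pi(\ts)\exp(-\frac\eta2x^\top Vx-\frac12|z|^2)$, uniformly on compact sets of $(x,z,\eta,D)$. By \eqref{eq:quad}, it is at most $O_P(1)\exp(-c|x|^2-\frac12|z|^2)$ for $|x|\le n^{1/2}$. Its integral over $|x|>n^{1/2}$ is $O_P(n^{q/2}e^{-cn})$, because $\pi$ integrates to one. So the convergence holds in $L_1$, uniformly in $(\eta,D)$. Finally, $n^{1/2}(\theta-\hat\theta_n)=x-Dz$.
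\end{proof}

We now verify the conditions of Theorem~\ref{thm:cons}. Inequality \eqref{eq:quad} gives $\hat R_n\to R(\ts)$ and, since $n\rho_n^2\to\infty$, the separation in (C1). Near $\ts$, $R_n$ has Lipschitz constant $\PP_n\Lambda=O_P(1)$. So $\{E_n\le n^{-3}\}$ contains the ball of radius $n^{-4}$ about $\hat\theta_n$, and (C1) holds.

For (C2), when $h$ and $|\vt-\ts|$ are small,
\[ |y_{\vt,h}-y_{\ts,h}|\le C\Lambda|\vt-\ts|\quad\text{and}\quad|y_{\ts,h}|\le C\Lambda h. \]
These give the second and third requirements. Truncation changes $P\Delta^u_{\ts,h}$ by at most $4h^2P\Lambda^21\{2h\Lambda>1\}=o(h^2)$. Hence (R2) and dominated convergence give
\[ h^{-2}P(\Delta^u_{\ts,h}+\Delta^{-u}_{\ts,h})\to u^\top Vu,\qquad h^{-2}P(\Delta^u_{\ts,h})^2\to u^\top Bu. \]
The functions $y_{\ts,h}$ are $C\Lambda$-Lipschitz in small $h$, so they form a Donsker class. Thus $\sup_h|(\PP_n-P)y_{\ts,h}|=O_P(n^{-1/2})=o_P(h_n^2)$, which completes (C2).

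By Theorem~\ref{thm:cons}, $(\eta,D)\to(\eta^\star,D(\gs))$ under the posterior. The marginal posterior of $\theta$ is the corresponding mixture of the $\Pi_n^{(\eta,D)}$, so Lemma~\ref{lem:bvm} gives the normal limit.

The rules \eqref{eq:rules} are continuous on the open set of positive definite pairs. They give $1/\eta^\star=\max(\mu_1,1/\bar\kappa)$, so $C^\star=\Sigma_{\bar\kappa}$. Finally, $A\succeq V^{-1/2}BV^{-1/2}$, with equality exactly when $\mu_1\ge1/\bar\kappa$. This proves (a) and (b). \qed

\subsection{Proof of Proposition~\ref{prop:fast}}
\label{A:fast}

Follow Appendix~\ref{A:cons}, now with $\bar x(\vt)=\PP_nx_\vt$, $v(\vt)=\PP_n|x_\vt|^2-|\bar x(\vt)|^2$, and
\[ w_\kappa=z_n(\eta,D)\exp\{-n(\kappa-\eta)E_n(\vt)-nv(\vt)-n|\gamma-\bar x(\vt)|^2\}. \]
Near $\ts$, both $v$ and $\bar x$ have Lipschitz constants that are $O_P(1)$. Also $v(\ts)$ converges to a constant, and $\bar x(\ts)=\gs+O_P(n^{-1/2})$. The restriction used in Step~1 gives $\mathcal W(\kappa)\ge\exp\{-nv(\ts)-o_P(n)\}$ for $\kappa\le n^2$. Step~3 then confines $\kappa$ to $[n/2,n^2]$, where $\kappa-\eta\ge n/4$.

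On $\{nE_n(\vt)>K_1\}$ we have $w_\kappa\le e^{-K_1n/4}$, so this region is negligible for a large constant $K_1$. Off it, \eqref{eq:quad} gives $|\vt-\ts|=O_P(n^{-1/2})$ uniformly. There, on $\{|\gamma-\gs|>\eps\}$, we have $w_\kappa\le\exp\{-nv(\ts)-n\eps^2/2\}$, so that region is negligible as well.

On what remains, with $\eps$ small, $\eta nE_n(\vt)$ is bounded and $n^{-C}\le z_n\le1$. Given $(\kappa,\vt)$, the density of $\gamma$ is therefore proportional to $\exp\{-n|\gamma-\bar x(\vt)|^2\}$ times a factor between $n^{-C}$ and $C$. Since $\bar x(\vt)=\gs+O_P(n^{-1/2})$, a Gaussian tail bound gives the stated rate. The remaining conclusions follow from Lemma~\ref{lem:bvm} as before. \qed

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:sharp}}
\label{A:lower}

Let $N=\sum_{i=1}^n\delta_{T_i}$, with the data drawn from $P$. For an integer $j$, the measure $N+jQ$ is again the counting measure of a sample of size $n$, provided it is nonnegative.

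\begin{lem}
\label{lem:shift}
Let $|s|\le s_0$, and let $j_n=ns+O(n^{1/2})$ be integers. Any property of the counting measure that holds with $P_s^n$-probability tending to one holds for $N+j_nQ$ with $P^n$-probability tending to one.
\end{lem}

\begin{proof}
Condition on the unordered observations outside $\{t_0,\ldots,t_m\}$. Their law does not depend on $s$, and the shift does not change them. Conditionally, the vector $\nu$ of counts at the atoms is multinomial. Suppose each $\nu_i$ is within $Kn^{1/2}$ of $nP\{t_i\}$. Then each $\nu_i+j_nk_i$ is within $O(n^{1/2})$ of $nP_s\{t_i\}$. By Stirling's formula, the conditional probability of $\nu$ under $P$ and that of $\nu+j_nk$ under $P_s$ both lie between positive constant multiples of $n^{-m/2}$. Their ratio is thus bounded by a constant depending on $K$. Let $n\to\infty$ and then $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
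We may assume $\I<\infty$. The function
\[ F(x)=\log\int\exp\{-(N+xQ)L_\omega\}\,\widetilde\Pi(d\omega) \]
is convex, by H\"older's inequality. By Lemma~\ref{lem:shift}, $n^{-1}F(\lfloor ns\rfloor)\to-H(P_s)$ in probability for each $s$. By convexity, $n^{-1}F(ns)\to-H(P_s)$ uniformly on compact subsets of $(-s_0,s_0)$, in probability.

{\em Step 1: local curvature.} Fix $u>0$, $\sigma>0$ and $x_0\in\RR$. Let $f$ be the $\nm(x_0,\sigma^2)$ density, and let $m_s$ be the density of $M_s*\nm(0,\sigma^2)$. Put
\[ r=\lfloor un^{1/2}\rfloor,\qquad\Gamma(j)=F(j+r)+F(j-r)-2F(j)\ge0. \]
Write $\langle\cdot\rangle_j$ for posterior expectation given $N+jQ$. For fixed $s$ and $j=\lfloor ns\rfloor$, let
\[ \xi(\omega)=f\bigl(n^{1/2}\{g(\omega)-n^{-1}(N+jQ)\chi_s\}\bigr). \]
The Cauchy--Schwarz inequality gives
\[ e^{2F(j)}\langle\xi\rangle_j^2\le e^{F(j+r)}\langle\xi\rangle_{j+r}\;e^{F(j-r)}\langle\xi\rangle_{j-r}. \]
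Replacing $j$ by $j\pm r$ moves the center $n^{-1}(N+jQ)\chi_s$ by $\pm rb_s/n$, where $b_s=Q\chi_s$. By Lemma~\ref{lem:shift} and the assumed posterior limit, $\langle\xi\rangle_j\to m_s(x_0)$ and $\langle\xi\rangle_{j\pm r}\to m_s(x_0\mp ub_s)$ in probability. Therefore
\[ \Gamma(\lfloor ns\rfloor)\ge d_s-o_P(1),\qquad d_s=\log\frac{m_s(x_0)^2}{m_s(x_0+ub_s)\,m_s(x_0-ub_s)}. \]
The continuity assumptions give $d_s\to d_0$ as $s\to0$.

{\em Step 2: total curvature.} We claim that $d_0\le\I u^2$. Since $\I\ge0$, we may suppose $d_0>0$. Take $d\in(0,d_0)$, and take $\delta$ so small that $d_s>d$ for $|s|\le\delta$. Let $J=\lfloor n\delta\rfloor$. By Step~1 and dominated convergence in $s$, the proportion of integers $|j|<J$ with $\Gamma(j)<d$ is $o_P(1)$. Next,
\[ \sum_j(J-|j|)_+\,\Gamma(j)=\sum_i(r-|i|)_+\,\{F(i+J)+F(i-J)-2F(i)\}, \]
because both sides are the sum of the unit second differences of $F$ against the convolution of the two triangular weights. As $\Gamma\ge0$, the left side is at least $J^2\{d-o_P(1)\}$. The right side equals
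\[ r^2n\{2H(P)-H(P_\delta)-H(P_{-\delta})+o_P(1)\}. \]
Divide by $J^2$ and let $n\to\infty$. Then take the lower limit as $\delta\downarrow0$, and let $d\uparrow d_0$. This proves the claim.

{\em Step 3: comparison with a normal law.} Dividing the claim by $u^2$ and letting $u\downarrow0$ shows that $(\log m_0)''\ge-\lambda$ everywhere, for any $\lambda>\I/b^2$. The rest is a one-dimensional analogue of the contraction theorem of \citet{caffarelli}, which we prove directly.

Let $\phi=\Phi'$, and let $G$ be the distribution function of $m_0$. Fix $x$ and put $z=-\lambda^{-1/2}(\log m_0)'(x)$. By Taylor's theorem,
\[ m_0(x')\ge m_0(x)\,\phi\{z+\lambda^{1/2}(x'-x)\}/\phi(z)\quad\text{for all $x'$}. \]
Integrating on each side of $x$ gives
\[ G(x)\ge\frac{m_0(x)\,\Phi(z)}{\lambda^{1/2}\phi(z)},\qquad1-G(x)\ge\frac{m_0(x)\{1-\Phi(z)\}}{\lambda^{1/2}\phi(z)}. \]
The ratio $\Phi/\phi$ is increasing and $(1-\Phi)/\phi$ is decreasing. Use the first inequality if $z\ge\Phi^{-1}\{G(x)\}$, and the second otherwise. In both cases $m_0(x)\le\lambda^{1/2}\phi[\Phi^{-1}\{G(x)\}]$. So $\Phi^{-1}\circ G$ is $\lambda^{1/2}$-Lipschitz, and an interval of length $l$ has $m_0$-probability at most $2\Phi(l\lambda^{1/2}/2)-1$.

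Let $\sigma\downarrow0$, apply the portmanteau theorem to open intervals, and let $\lambda\downarrow\I/b^2$. Closed intervals follow by continuity of the bound in $l$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Fix $P\in\U$ and $a\ne0$. Take $Q$ as above and put $w=Q\psi$. Since $\ts(P_s)\to\ts$, conditions (R1) and (R2) give
\[ \inf_\theta P_s\ell_\theta=R(\ts)+sQ\ell_{\ts}-\tfrac12s^2w^\top V^{-1}w+o(s^2). \]
Thus $\I=\kappa w^\top V^{-1}w$. By \eqref{eq:lin}, Theorem~\ref{thm:lower} applies with $g=a^\top\theta$ and with $\chi_s$ equal to $a^\top(\ts-V^{-1}\psi)$ evaluated at $P_s$, provided $b=-a^\top V^{-1}w\ne0$. Hence
\[ a^\top C(P)a\ge\frac{(a^\top V^{-1}w)^2}{\kappa\,w^\top V^{-1}w}. \]
By the spanning assumption, the directions of the available vectors $w$ are dense in the unit sphere. Letting them approach the direction of $a$ gives $C(P)\succeq(\kappa V)^{-1}$. With $C=\Sigma$, this is $V\preceq\kappa B$. The converse follows from Theorem~\ref{thm:bvm}(b) and the last assertion of Theorem~\ref{thm:cons}.
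\end{proof}

\subsection{Proof of Theorem~\ref{thm:mcid}}
\label{A:mcid}

{\em Existence of $\beta_\alpha$.} For $u\ge0$, write $W(u)=W(1)\min(u,1)+W_0(u)$, where $W_0$ is independent of $W(1)$. Given $W_0$ and the left half of $W$, the variable $U(\beta)$ is strictly increasing in $W(1)$, so its law has no atoms. It is also almost surely continuous in $\beta$. Hence the probability that $U(\beta)\in[\alpha/2,1-\alpha/2]$ is continuous in $\beta$.

Substituting $u=\beta^{-1/2}x$ turns the exponent into $-\beta^{3/4}W(x)-x^2$ in law, so $U(\beta)\to\frac12$ in probability as $\beta\to0$. Almost surely, $W(u)+u^2$ has a unique minimizer \citep[Lemma~2.6]{kp}, and it is nonzero because the process takes negative values. So $U(\beta)$ tends to $0$ or $1$ as $\beta\to\infty$. The intermediate value theorem gives $\beta_\alpha$.

{\em The local process.} For $\theta>\theta'$ we have $\ell_\theta-\ell_{\theta'}=Y1\{\theta'<X\le\theta\}$. Put $\sigma^2=p(\ts)$ and $V=p(\ts)r'(\ts)$. Then $R(\ts+u)-R(\ts)=\frac12Vu^2+o(u^2)$, and $R$ is monotone on each side of $\ts$. The functions $\ell_\theta-\ell_{\ts}$ with $|\theta-\ts|\le\delta$ form a bounded VC class whose envelope has second moment $O(\delta)$. Define
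\[ S_n(x)=n^{2/3}\{R_n(\ts+n^{-1/3}x)-R_n(\ts)\}. \]
By \citet[Lemma~4.1 and Theorem~4.7]{kp}, together with the Glivenko--Cantelli theorem away from $\ts$, the process $S_n$ converges in law to $\sigma W(x)+\frac12Vx^2$ uniformly on compact sets, and
\begin{equation}
\label{eq:cube}
S_n(x)\ge c\min(x^2,n^{2/3})-O_P(1)\quad\text{uniformly in $x$}.
\end{equation}

{\em Learning the rate.} Since $\rho_n^2=n^{-5/9}\gg n^{-2/3}$, inequality \eqref{eq:cube} gives the separation in (C1). The function $R_n$ is a bounded, right-continuous step function with jumps at the $X_i$. As $p$ is bounded, all their spacings exceed $n^{-3}$ with probability tending to one. This proves (C1).

The deviations $(\PP_n-P)1\{a<X\le a'\}$ and $(\PP_n-P)Y1\{a<X\le a'\}$ are $O_P(n^{-1/2})$ uniformly in $(a,a')$. It follows that
\[ \PP_n|y_{\vt,h}-y_{\ts,h}|=O_P(\rho_n),\quad\PP_n|y_{\ts,h}|^2=O_P(h_n),\quad h^{-2}\PP_ny_{\ts,h}=(V,\sigma^2)+o_P(1), \]
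with the uniformity required in (C2). Since $h_n^6=n^{-1/3}$, Theorem~\ref{thm:cons} shows that
\[ n^{1/3}\eta\to\lambda^\star=\beta_\alpha\{V/(2\sigma^4)\}^{1/3}\quad\text{under the posterior}, \]
which is the stated limit.

{\em Coverage.} With $\eta=\lambda n^{-1/3}$, the Gibbs posterior probability of $\{\theta\le\ts\}$ is
\[ U_n(\lambda)=\frac{\int_{-\infty}^0e^{-\lambda S_n(x)}\pi(\ts+n^{-1/3}x)\,dx}{\int_{-\infty}^\infty e^{-\lambda S_n(x)}\pi(\ts+n^{-1/3}x)\,dx}. \]
Inequality \eqref{eq:cube} controls the tails of these integrals as in Lemma~\ref{lem:bvm}, uniformly for $\lambda$ in compact subsets of $(0,\infty)$. Apply the continuous mapping theorem and substitute $x=(2\sigma/V)^{2/3}u$. It follows that $U_n$ converges in law, as a continuous process on such subsets, to $\lambda\mapsto U\{\lambda(2\sigma^4/V)^{1/3}\}$. In particular, $U_n$ is asymptotically equicontinuous. Averaging over the posterior of $\lambda$ gives
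\[ \widetilde\Pi_n(\theta\le\ts)=U_n(\lambda^\star)+o_P(1), \]
which converges in law to the atomless variable $U(\beta_\alpha)$. The posterior density of $\theta$ is positive near $\ts$, so the equal-tailed interval contains $\ts$ exactly when this probability lies in $[\alpha/2,1-\alpha/2]$. The coverage therefore tends to $1-\alpha$. \qed

\end{document}
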